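# A Short Proof and a Correction of the Oracle Property for Kernel-Penalized SVM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Liu, Zhao and He (*Mathematics*, 2020) states that the objective of a kernel-penalized support vector machine has a local minimizer within $O_p(\sqrt{q/n})$ of the true kernel weights. As printed, the theorem is false: it fails for two Gaussian classes on the line. Its published proof uses an unstated premise, namely that the true weights minimize the unpenalized sample objective. Under this premise we give a proof of a few lines, with error exactly zero. Nothing further is needed for the minimax concave penalty. For general penalties we add a minimum-signal condition, and show that it cannot simply be dropped. We also obtain the stated rate, with exact support recovery, when the true weights are a nondegenerate local minimizer of the population objective.

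**Keywords:** feature selection; Gaussian kernel; non-convex penalty; oracle property; support vector machine

## 1. Introduction

A support vector machine (SVM) can select features during training if a sparsity penalty is added to its objective. Two common choices are the smoothly clipped absolute deviation (SCAD) penalty [1] and the minimax concave penalty (MCP) [2]. The existence of accurate local optimizers was established for penalized likelihood in [1,3,4], and for the linear SVM in [5].

A second approach gives each feature a weight inside the kernel and penalizes these weights [6]. Liu, Zhao and He [7] combined it with data-adaptive kernels and stated an oracle property, their Theorem 2. Their proof follows the scheme of [1,3]. It expands the objective on a small sphere, separates pairs of observations by label, and compares linear, quadratic and penalty terms. We know of no other proof or correction.

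This paper does not prove that statement as printed, because it is false. We prove three results instead.

- Theorem 1 gives the conclusion under the premise used in the published proof, with a minimum-signal condition that is automatic for MCP. Its proof uses no expansion and no probability estimate.
- Theorem 2 gives the conclusion for a deterministic population target.
- Theorem 3 disproves the printed statement.

The idea behind Theorem 1 is standard: a penalty that is flat away from zero does not disturb a minimizer with large coordinates. The closest earlier results are those of Fan and Lv [4] (Theorem 1 and Proposition 2 in the arXiv version); see also [5]. Our observation is that this idea replaces the whole argument of [7].

Theorem 2 needs a uniform deviation bound. Related bounds are obtained by covering arguments in [8,9]. Here the usual tensor expansion of the exponential gives one directly.

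Section 2 fixes the notation and recalls the published claim. Section 3 states the two corrected theorems, and Section 4 gives examples. Section 5 concludes, and the proofs are in Appendix A.

## 2. Notation and Framework

### 2.1. Kernel-Penalized SVM

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\{\pm1\}$. Write $P_y$ for the law of $\mathbf X$ given $Y=y$, and $n_y$ for the size of class $y$. For $\mathbf w\in[0,\infty)^p$, set

$$K(\mathbf x,\mathbf z;\mathbf w)=\exp\Big\{-\sum_{k=1}^p w_k^2(x_k-z_k)^2\Big\}.$$

A vector $\boldsymbol\alpha$ is *feasible* if $0\le\alpha_i\le B$ and $\sum_i\alpha_iy_i=0$. For such a vector, define

$$L_1(\mathbf w)=\sum_{i,j}\alpha_i\alpha_jy_iy_jK(\mathbf x_i,\mathbf x_j;\mathbf w),\qquad \Pi(\mathbf w)=\sum_{k=1}^p p_\lambda(w_k),\qquad L_2=L_1+\Pi .$$

The SVM dual problem maximizes $\sum_i\alpha_i-L_1/2$ over feasible $\boldsymbol\alpha$ at the current weights. As in [7], $\boldsymbol\alpha$ is then held fixed while $L_2$ is minimized over $\mathbf w$.

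The penalty has level $\lambda=\lambda_n>0$ and satisfies the following assumptions.

**A1.** On $[0,\infty)$, $p_\lambda$ is non-decreasing and concave, with $p_\lambda(0)=0$. It is continuously differentiable on $(0,\infty)$.

**A2.** For a constant $a>1$, we have $p'_\lambda(0+)=\lambda$, $p'_\lambda(t)\ge\lambda-t/a$ on $(0,a\lambda)$, and $p'_\lambda(t)=0$ for $t\ge a\lambda$.

In [7], A1 is printed with $p'_\lambda(0)=0$. We read this as $p_\lambda(0)=0$, which is the form used in their (A12).

### 2.2. The Published Statement

Write $\mathbf w^*$ for the true weight vector, and put

$$S=\{k:w_k^*\ne0\},\qquad q=|S|,\qquad \tau=\min_{k\in S}w_k^* .$$

Let $\mathbb R^S$ be the space of vectors that vanish outside $S$. The regularity conditions of [7] are as follows.

**C1.** The relevant predictors have continuous class-conditional densities with a common support.

**C2.** They have finite second moments.

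**C3.** The true parameter is unique and non-zero.

**C4.** $q=O(n^c)$ for some $c\in[0,1/2)$.

**C5.** The matrix $n^{-1}Q^TQ$ has finite eigenvalues, where $Q$ is the entrywise square of the design matrix.

**Claim** ([7], Theorem 2). *Suppose that A1–A2 and C1–C5 hold, and that*

$$\max_{k\in S}|p''_\lambda(w_k^*)|\to0.\tag{1}$$

*Then $L_2$ has a local minimizer $\hat{\mathbf w}$ with $\|\hat{\mathbf w}-\mathbf w^*\|=O_p(\sqrt{q/n})$.*

None of these hypotheses relates $\mathbf w^*$ to $L_1$. The link first appears inside the published proof, after (A11), where the true parameter is taken to be $\arg\min L_1$.

## 3. The Oracle Property

### 3.1. The Sample Target

We first make that premise explicit, in its weaker local form, and name a minimum-signal condition.

**H1.** $\mathbf w^*$ is a local minimizer of $L_1$.

**H2.** $\tau>a\lambda$.

**Theorem 1.** *Assume A1–A2. Whenever H1 and H2 hold, $\mathbf w^*$ is itself a local minimizer of $L_2$. Hence, if they hold with probability tending to one, the conclusion of the Claim holds with $\Pr(\hat{\mathbf w}=\mathbf w^*)\to1$.*

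*Moreover, H2 holds for large $n$ in each of these cases:*

1. *the penalty is MCP and (1) holds;*
2. *the penalty is SCAD, (1) holds, and $\tau\ge\lambda$;*
3. *$\lambda\to0$ and $\tau$ is bounded away from zero.*

The proof, in Appendix A.1, observes that $\mathbf w^*$ locally minimizes both summands of $L_2$. It allows any $p$, $q$ and $\boldsymbol\alpha$. It uses no property of $K$, so it also covers the data-adaptive kernel of [7].

**Remark 1.** The word "local" matters in H1. Positive semidefiniteness of $K$ gives $L_1\ge0$, while $L_1(\mathbf 0)=(\sum_i\alpha_iy_i)^2=0$. Thus the origin always minimizes both $L_1$ and $L_2$ globally. We take $\hat{\mathbf w}=\mathbf 0$ on the exceptional events in Theorems 1 and 2.

### 3.2. The Population Target

A vector satisfying H1 generally depends on the sample, so Theorem 1 says little about estimation. To obtain a deterministic target, define

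$$M(\mathbf w)=\frac14\sum_{y,y'=\pm1}yy'\iint K(\mathbf x,\mathbf z;\mathbf w)\,dP_y(\mathbf x)\,dP_{y'}(\mathbf z).$$

This is one quarter of the squared maximum mean discrepancy [10] between the classes. For feasible $\boldsymbol\alpha\ne\mathbf 0$, put

$$A=\sum_i\alpha_i,\qquad b_i=\alpha_i/A,\qquad \rho^2=\sum_ib_i^2,\qquad G=L_1/A^2-M.$$

We use the following conditions.

**D1.** The feasible vector $\boldsymbol\alpha$ depends only on the labels and is non-zero with probability tending to one. Also, $\rho=O_p(n^{-1/2})$.

**D2.** The vector $\mathbf w^*$ is deterministic. There are constants $\kappa>0$ and $\gamma\in(0,1/5]$ such that $M(\mathbf w)-M(\mathbf w^*)\ge\kappa\|\mathbf w-\mathbf w^*\|^2$ for all $\mathbf w\in\mathbb R^S$ with $\|\mathbf w-\mathbf w^*\|\le\gamma\tau$.

**D3.** For a constant $c_0>0$ and all large $n$, $\tau\ge\max(c_0/\sqrt q,\,2a\lambda)$.

Condition D1 formalizes the convention in [7] that $\boldsymbol\alpha$ is a constant. Dependence on the labels is allowed because feasibility requires it. When the class probabilities are fixed and positive, $\alpha_i=1/n_{y_i}$ with $B\ge1$ is an example.

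**Lemma 1.** *Let $\mathbf w^*$ be deterministic, and let $\boldsymbol\alpha\neq\mathbf 0$ be feasible and depend only on the labels $\mathbf y$. There is a random variable $V\ge0$ with $E(V\mid\mathbf y)\le22\rho$ such that*

$$|G(\mathbf w)-G(\mathbf w^*)|\le V\,\|\mathbf w-\mathbf w^*\|/\tau$$

*for all $\mathbf w\in\mathbb R^S$ with $\|\mathbf w-\mathbf w^*\|\le\tau/5$.*

**Theorem 2.** *Assume A1–A2, C4 and D1–D3. Then $L_2$ has a local minimizer $\hat{\mathbf w}$ whose support equals $S$ with probability tending to one, and*

$$\|\hat{\mathbf w}-\mathbf w^*\|=O_p\big(1/(\tau\sqrt n)\big)=O_p\big(\sqrt{q/n}\big).$$

The proofs are in Appendices A.2 and A.3. They need no moment condition and no bound on $p$.

## 4. Examples

### 4.1. Counterexamples to the Published Statement

**Theorem 3.** *Let $p=q=1$. Let $Y$ be uniform on $\{\pm1\}$, and let $X=Y+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $Y$. Take any penalty satisfying A1–A2 with $\lambda\to0$.*

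*(a) Let $\sigma=1$. Let $\boldsymbol\alpha$ be either $\alpha_i=1/n_{y_i}$ with $B\ge1$, or a solution of the SVM dual at any current weights with $0<B<1/n$. For every compact interval $I\subset(0,\infty)$, the probability that $L_2$ has a local minimizer in $I$ tends to zero.*

*(b) Let $\sigma=1/n$ and $a\lambda<1/3$. With probability at least $1-4/n$, zero is the only local minimizer of $L_2$, simultaneously for every $B$ and every feasible $\boldsymbol\alpha\ne\mathbf 0$.*

*In both cases, whichever fixed $w^*>0$ is declared true, the hypotheses of the Claim hold and its conclusion fails.*

Part (a) uses a fixed distribution. Part (b) shows that no choice of non-zero multipliers rescues the Claim.

**Remark 2.** Besides its use of H1, the published proof has two errors of calculation. The sum bounded above in (A10) of [7] is subtracted in (A7), so its quadratic term should enter (A11) with a minus sign. Also, the first-order term in (A12) lacks a factor $\sqrt n$. Our proofs use neither step.

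### 4.2. An Example Satisfying the Corrected Conditions

Take $p=q=1$, equally likely classes and $\alpha_i=1/n_{y_i}$. Let $P_{+1}$ and $P_{-1}$ be the uniform laws on $\{0,R,R+2\}$ and $\{1,2R,3R\}$, each convolved with $N(0,R^{-2})$. As $R\to\infty$, only the diagonal pairs and the pairs $\{0,1\}$ and $\{R,R+2\}$ contribute to $M$. Thus

$$M(w)\to\big(3-e^{-w^2}+e^{-4w^2}\big)/18$$

in $C^2$ on compact subintervals of $(0,\infty)$. The limit has zero derivative and positive second derivative at $w^2=(\log4)/3$.

For a large fixed $R$, therefore, $M$ has a local minimizer $w^\circ>0$ with $M''(w^\circ)>0$. If $\lambda\to0$, then D1–D3 hold with $w^*=w^\circ$. Appendix A.3 also produces a local minimizer $\tilde w$ of $L_1$ with $\tilde w\to w^\circ$ in probability. So H1–H2 hold for $w^*=\tilde w$ with probability tending to one.

The same example shows that H2 cannot be dropped. Keep $w^*=\tilde w$, and use SCAD with a fixed $\lambda>\max(2w^\circ,6/w^\circ)$. With probability tending to one, H1 holds and $p''_\lambda(w^*)=0$. Conditions C1–C5 hold as in Appendix A.4. However, $A=2$ gives $|L_1'(w)|\le8/(ew)<3/w$. Hence $L_2'=L_1'+\lambda>0$ on $[w^\circ/2,2w^\circ]$, and this interval contains no local minimizer.

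## 5. Concluding Remarks

The oracle property of [7] needs a hypothesis that ties the true weights to the objective. With the premise used in the published proof and a minimum-signal condition, it follows at once from the flatness of the penalty. With a population premise, it follows from one second-moment estimate.

Both results assert only that a suitable local minimizer exists, and neither shows that an algorithm finds it. Theorem 2 does not cover multipliers computed from the same feature vectors. Condition D2 is also a real restriction, since it fails in the Gaussian model of Theorem 3(a).

## Appendix A. Proofs of the Lemma and Theorems

### Appendix A.1. Proof of Theorem 1

**Proof.** Let $\mathbf w$ be close to $\mathbf w^*$. For $k\in S$, both $w_k$ and $w_k^*$ exceed $a\lambda$, so $p_\lambda(w_k)=p_\lambda(w_k^*)$ by A2. For $k\notin S$, A1 gives $p_\lambda(w_k)\ge p_\lambda(0)=p_\lambda(w_k^*)$. Thus $\Pi(\mathbf w)\ge\Pi(\mathbf w^*)$. Adding $L_1(\mathbf w)\ge L_1(\mathbf w^*)$ gives $L_2(\mathbf w)\ge L_2(\mathbf w^*)$.

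It remains to check the three cases. For MCP, $p''_\lambda=-1/a$ on $(0,a\lambda)$. For SCAD, $p''_\lambda=-1/(a-1)$ on $(\lambda,a\lambda)$. At the positive endpoints of these intervals, $p''_\lambda$ does not exist. So (1) eventually excludes $\tau\in(0,a\lambda]$ for MCP, and $\tau\in[\lambda,a\lambda]$ for SCAD. The third case is immediate. □

### Appendix A.2. Proof of Lemma 1

**Proof.** Condition on the labels. Let $T(\mathbf x,\mathbf z)$ take values in a Euclidean space, with $\|T\|\le1$, and set

$$U(T)=\sum_{i,j}b_ib_jy_iy_j\Big\{T(\mathbf x_i,\mathbf x_j)-\iint T\,dP_{y_i}\,dP_{y_j}\Big\}.$$

Expand $\|U(T)\|^2$ as a sum over four indices. Terms with distinct indices have mean zero, by independence. The other quadruples have total $b$-weight at most $\binom42\rho^2$, and each inner product has absolute value at most $4$. Therefore

$$E(\|U(T)\|\mid\mathbf y)\le\sqrt{24}\,\rho\le5\rho.\tag{2}$$

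Each class has $b$-mass $1/2$, so $G(\mathbf w)=U(K(\cdot,\cdot;\mathbf w))$.

For $k\in S$, put $u_k=(w_k/w_k^*)^2-1$ and $t_k=(w_k^*)^2(x_k-z_k)^2$, and let $s=\sum_kt_k$. Since $|w_k/w_k^*-1|\le1/5$,

$$\|\mathbf u\|\le\tfrac{11}{5}\,\|\mathbf w-\mathbf w^*\|/\tau<\tfrac12 .$$

Now expand the kernel in tensor powers:

$$K(\mathbf x,\mathbf z;\mathbf w)=e^{-s}e^{-\langle\mathbf t,\mathbf u\rangle}=\sum_{m\ge0}\langle T_m,(-\mathbf u)^{\otimes m}\rangle,\qquad T_m=\frac{e^{-s}\,\mathbf t^{\otimes m}}{m!}.$$

Here $\|T_m\|\le e^{-s}s^m/m!\le1$. The series thus converges uniformly in $(\mathbf x,\mathbf z)$, and $U$ can be applied term by term. The term $m=0$ gives $G(\mathbf w^*)$, so

$$|G(\mathbf w)-G(\mathbf w^*)|\le\|\mathbf u\|\sum_{m\ge1}2^{1-m}\|U(T_m)\|.$$

Take $V=\frac{11}{5}\sum_{m\ge1}2^{1-m}\|U(T_m)\|$. By (2), $E(V\mid\mathbf y)\le22\rho$. □

### Appendix A.3. Proof of Theorem 2

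**Proof.** Let $\hat{\mathbf w}$ minimize $L_1$ on the closed ball in D2, and put $\delta=\|\hat{\mathbf w}-\mathbf w^*\|$. Since $L_1(\hat{\mathbf w})\le L_1(\mathbf w^*)$, Lemma 1 gives

$$\kappa\delta^2\le M(\hat{\mathbf w})-M(\mathbf w^*)\le G(\mathbf w^*)-G(\hat{\mathbf w})\le V\delta/\tau.$$

By D1 and the conditional Markov inequality, $V=O_p(n^{-1/2})$. Hence $\delta=O_p(1/(\tau\sqrt n))$, which is $O_p(\sqrt{q/n})$ by D3.

Also, $\delta/\tau=O_p(q/\sqrt n)=o_p(1)$ by C4. With probability tending to one, $\hat{\mathbf w}$ is therefore interior to the ball, and so it locally minimizes $L_1$ on $\mathbb R^S$. Its coordinates in $S$ are at least $4\tau/5>a\lambda$.

On this event, write a nearby point as $\mathbf w=\mathbf w'+\mathbf v$, where $\mathbf w'\in\mathbb R^S$ and $\mathbf v$ vanishes on $S$. Since $1-e^{-t}\le t$,

$$L_1(\mathbf w)\ge L_1(\mathbf w')-C\|\mathbf v\|^2\ge L_1(\hat{\mathbf w})-C\|\mathbf v\|^2,\qquad C=A^2\max_{i,j}\|\mathbf x_i-\mathbf x_j\|^2.$$

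By A2, $\Pi(\mathbf w)\ge\Pi(\hat{\mathbf w})+\lambda\|\mathbf v\|/2$ near $\hat{\mathbf w}$. For small $\mathbf v$, the linear gain is at least the quadratic loss, so $L_2(\mathbf w)\ge L_2(\hat{\mathbf w})$. □

### Appendix A.4. Proof of Theorem 3

**Proof.** *The hypotheses.* Conditions C1, C2, C4 and C5 are immediate. Condition (1) holds because $w^*>a\lambda$ eventually. If the parameter in C3 is $w^*$, then C3 holds by its choice.

Condition C3 also holds if it refers, as in [5], to the minimizer of the hinge risk $H(\mu,\beta)=E\{1-Y(\mu+\beta X)\}_+$. This function is convex. It is coercive because both class densities $f_y$ are positive everywhere. We have $H(\mu,0)\ge1=H(0,0)$ and $\partial_\beta H(0,0)=-E(YX)\ne0$, so every minimizer has $\beta\neq0$. There the Hessian is

$$\frac1{2|\beta|}\sum_{y=\pm1}f_y(\xi_y)\,(1,\xi_y)^T(1,\xi_y),\qquad \xi_y=\frac{y-\mu}{\beta}.$$

It is positive definite, so the minimizer is unique.

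*Part (a).* Put $s=(1+4w^2)^{-1/2}$. For $d\sim N(m,2)$, we have $Ee^{-w^2d^2}=s\,e^{-m^2w^2s^2}$. Taking $m=0$ and $m=\pm2$ gives

$$M(w)=\tfrac12f(s),\qquad f(s)=s-se^{s^2-1},\qquad f''(s)=-(6s+4s^3)e^{s^2-1}<0.$$

Since $ds/dw\ne0$ for $w>0$, the equation $M'(w)=0$ forces $M''(w)<0$. By compactness,

$$\min_{w\in I}\max\{|M'(w)|,\,-M''(w)\}>0.\tag{3}$$

Each $w$-derivative of $e^{-w^2d^2}$ is bounded uniformly over $w\in I$ and $d\in\mathbb R$. For $\alpha_i=1/n_{y_i}$, inequality (2) therefore shows that $G'$ and $G''$ tend to zero in probability at each point. The convergence is uniform on $I$, because $G''$ and $G'''$ are bounded there by constants.

For the SVM solution, every partial derivative of the dual objective is at least $1-nB>0$. One class must then have all its multipliers equal to $B$, since otherwise one multiplier in each class could be increased. Feasibility gives $A=2Bn_0$, where $n_0=\min(n_{+1},n_{-1})$.

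The probability vectors with entries $b_i$ and $b_i^\circ=1/(2n_{y_i})$ are both bounded entrywise by $1/(2n_0)$. Hence

$$\|\mathbf b-\mathbf b^\circ\|_1\le2\{n/(2n_0)-1\}\to0$$

in probability. Replacing $\mathbf b^\circ$ by $\mathbf b$ changes $G'$ and $G''$ on $I$ by $O(\|\mathbf b-\mathbf b^\circ\|_1)$, so the same uniform convergence holds.

In either case, (3) shows that with probability tending to one, no $w\in I$ has both $L_1'(w)=0$ and $L_1''(w)\ge0$. For large $n$ the penalty is constant near $I$. This proves (a).

*Part (b).* We use the argument behind Descartes' rule of signs for exponential sums. By Chebyshev's inequality, with probability at least $1-4/n$ we have $|x_i-y_i|<1/2$ for all $i$. On this event, $D_{ij}=(x_i-x_j)^2$ lies in $[0,1)$ for equal labels and in $(1,9)$ for opposite labels.

Put $c_{ij}=\alpha_i\alpha_jy_iy_j$. Then $\sum_{i,j}c_{ij}=0$ and $c_{ij}(1-D_{ij})\ge0$. The inequality is strict for some pair with opposite labels, because $\boldsymbol\alpha$ is feasible and non-zero.

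Write $L_1(w)=F(w^2)$, where $F(\theta)=\sum_{i,j}c_{ij}e^{-\theta D_{ij}}$. Then

$$F'(\theta)+F''(\theta)=-\sum_{i,j}c_{ij}(1-D_{ij})D_{ij}e^{-\theta D_{ij}}<0.$$

So $F$ has no local minimizer in $(0,\infty)$, and $L_2$ has none in $(a\lambda,\infty)$.

For $\theta\le1/9$, the function $h(D)=De^{-\theta D}$ is strictly increasing on $[0,9]$. Therefore

$$F'(\theta)=\sum_{i,j}c_{ij}\{h(1)-h(D_{ij})\}>0,$$

and $L_2$ is strictly increasing on $[0,1/3]$. Since $a\lambda<1/3$, zero is its only local minimizer.

In both parts, with probability tending to one, every local minimizer lies at distance at least $w^*/2$ from $w^*$. This contradicts the conclusion of the Claim. □

## References

1. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
2. Zhang, C.H. Nearly unbiased variable selection under minimax concave penalty. *Ann. Stat.* **2010**, *38*, 894–942.
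3. Fan, J.; Peng, H. Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Stat.* **2004**, *32*, 928–961.
4. Fan, J.; Lv, J. Non-concave penalized likelihood with NP-dimensionality. *arXiv* **2009**, arXiv:0910.1119.
5. Zhang, X.; Wu, Y.; Wang, L.; Li, R. Variable selection for support vector machines in moderately high dimensions. *J. R. Stat. Soc. Ser. B* **2016**, *78*, 53–76.
6. Maldonado, S.; Weber, R.; Basak, J. Simultaneous feature selection and classification using kernel-penalized support vector machines. *Inf. Sci.* **2011**, *181*, 115–128.
7. Liu, X.; Zhao, B.; He, W. Simultaneous feature selection and classification for data-adaptive kernel-penalized SVM. *Mathematics* **2020**, *8*, 1846.
8. Liu, F.; Xu, W.; Lu, J.; Zhang, G.; Gretton, A.; Sutherland, D.J. Learning deep kernels for non-parametric two-sample tests. *arXiv* **2020**, arXiv:2002.09116.
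9. Ruan, F.; Liu, K.; Jordan, M.I. Taming nonconvexity in kernel feature selection—Favorable properties of the Laplace kernel. *arXiv* **2021**, arXiv:2106.09387.
10. Gretton, A.; Borgwardt, K.M.; Rasch, M.J.; Schölkopf, B.; Smola, A. A kernel two-sample test. *J. Mach. Learn. Res.* **2012**, *13*, 723–773.
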